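# Sharp Limits on Coherence and Conditioning in ℓ⁴ Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In short-and-sparse blind deconvolution, a short kernel must be estimated from its convolution with a sparse random signal. Zhang, Kuo and Wright whiten the data, maximize an $\ell^4$ norm $\|\zeta\|_4$ over the sphere, and undo the whitening. They obtain a near shift truncation of the kernel from every local optimum with $\|\zeta\|_4^6\ge C\mu\kappa^2$, where $\mu$ is the whitened coherence and $\kappa$ the condition number. We determine how far this can be improved for the population objective. In the worst case over kernels, for small $\mu$ and $2\le\kappa\le\mu^{-2}$, the threshold is $\mu^{3/2}+\kappa\mu^2$ up to constants. For every $\alpha>2$, we also construct kernels with $\mu\to0$ and $\kappa\le\mu^{-\alpha}$ for which every *global* optimum gives an output nearly orthogonal to all shift truncations. For long, sufficiently sparse signals, $2$ is thus the critical exponent for the algorithm. The existing guarantee reaches exponent $1/2$.

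## 1 Introduction

Blind deconvolution asks for a kernel $a$ and a signal $x$, given only $y=a\circledast x$. In spike sorting and microscopy, the kernel is a short motif and the signal marks its occurrences. The natural model takes $a\in\mathbb R^k$ and a sparse random $x\in\mathbb R^m$ with $m\gg k$. Opposite shifts of $a$ and $x$ leave $y$ unchanged, so a method with a window of length $k$ may return a *shift truncation*: the part of a shifted kernel that falls in the window.

Zhang, Kuo and Wright [ZKW18] showed that an $\ell^4$ objective finds such a truncation. Their guarantee depends on the condition number $\kappa$ of the matrix of shift truncations, and on the coherence $\mu$ of this matrix after whitening. It holds on a sub-level set that is empty unless $\mu\kappa^2$ is small.

Whitening removes $\kappa$ from the optimization problem, so one might expect small coherence alone to suffice. This paper shows that it does not. Each optimizer has a small bias, of order at most $\mu^2$ near the optimal value, and undoing the whitening can multiply the bias by $\kappa$. We construct kernels that attain both bounds together. This identifies the largest sub-level set on which a guarantee in terms of $\mu$ and $\kappa$ can hold. It also gives kernels for which exact global optimization fails with unlimited noiseless data.

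### 1.1 Related Works

Shift truncations were identified as local minima in [ZLK+17]. The closest work to ours is [ZKW18]. Its population analysis already covers the points with $\|\zeta\|_4^4\ge C\mu\kappa^2$, and our Lemma 3.1 refines its argument that a local optimum has a single large coordinate. Our main contribution is the matching examples. [KZLW19] recovers the whole kernel with a different objective, under a coherence assumption on the unwhitened shifts. [QZL+20] studies the $\ell^4$ landscape of incoherent unit norm tight frames.

Whitening is also used in multichannel deconvolution [LB18, QLZ19]. There the convolution matrix is square, so the population optimizers have no bias to amplify.

Fourth-moment criteria are classical in blind equalization [SW90]. The stationarity equation that we use appears in [RM99], and [ZTJ98] compares the optimizers with Wiener equalizers. [DKAJ91] found spurious equalizers for autoregressive channels. Section 3.3 adapts that mechanism to a well-conditioned kernel and makes the output avoid all truncations. To our knowledge, these works do not determine the tradeoff between $\mu$ and $\kappa$.

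### 1.2 Assumptions and Notations

The entries of $x$ are i.i.d. Bernoulli–Gaussian with rate $\theta\in(0,1)$. Sequences are real and indexed by $\mathbb Z$. We write $S$ for the unit shift, $C_f$ for convolution by $f$, and $W$ for restriction to $[0,k)$. The *symbol* of $f$ is $\hat f(\omega)=\sum_tf_te^{-i\omega t}$, and $f^{\circ3}$ is its entrywise cube. Angles are taken between lines. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Problem Formulation and Main Results

### 2.1 The Whitened Objective

A kernel of length $k$ is a nonzero sequence $a$ supported on $k$ consecutive integers. Its scale plays no role. Put $A_0=WC_a^*$. Up to zero columns and a reversal of indices, this is the $k\times(2k-1)$ matrix of [ZKW18]. Its nonzero columns $t_l=(a_{l-i})_{0\le i<k}$ are the shift truncations. Define
$$
A=(A_0A_0^T)^{-1/2}A_0,\qquad P=A^TA,\qquad \rho_l=P_{ll},
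$$
$$
\mu=\max_{i\ne j}|P_{ij}|,\qquad \kappa=\sigma_{\max}(A_0)/\sigma_{\min}(A_0).
$$
The matrix $P$ is the orthogonal projection onto $V=\{a*h:\operatorname{supp}h\subset[0,k)\}$. The population problem is
$$
\min_{q\in\mathbb S^{k-1}}\ \varphi(q)=-\tfrac14\|\zeta\|_4^4,\qquad \zeta=A^Tq .
$$
Here $\zeta$ ranges over the unit sphere of $V$. We call $\lambda=\|\zeta\|_4^4$ the *level* of $q$. Since $\operatorname{tr}P=k$, some $\rho_l$ exceeds $1/2$, so global minimizers have level above $1/4$.

A *second-order point* has zero Riemannian gradient and positive semidefinite Riemannian Hessian. Every local minimizer is one. Undoing the whitening gives the output $\bar a=(A_0A_0^T)^{1/2}q=A_0\zeta$, which we assess by
$$
\operatorname{corr}(q)=\max_{l:\,t_l\neq0}\ \cos\angle(\bar a,t_l).
$$

### 2.2 The Largest Benign Sub-level Set

**Theorem 2.1.** *For any kernel, every second-order point of level $\lambda\ge10\mu$ satisfies, for some $l$,*
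$$
\sin\angle(\bar a,t_l)\le 7\kappa\mu^2\lambda^{-3/2}.
$$

So the output is accurate once $\|\zeta\|_4^6\ge C(\mu^{3/2}+\kappa\mu^2)$. Neither term can be reduced.

**Theorem 2.2 (Sharpness).** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $0<\mu_0\le c_\varepsilon$ and $2\le\kappa_0\le\mu_0^{-2}$. Then some kernel with $\mu\le\mu_0$, $\kappa\le\kappa_0$ and $k\le\mu_0^{-C}$ has a local minimizer $q$ with*
$$
\|\zeta\|_4^6\ge c_\varepsilon\big(\mu_0^{3/2}+\kappa_0\mu_0^2\big),\qquad \operatorname{corr}(q)\le\varepsilon .
$$

Past $\kappa\approx\mu^{-2}$, all the good minimizers can fail at once.

**Theorem 2.3 (Failure of global minimizers).** *Let $\mu_0,\lambda_0,\varepsilon\in(0,1/4]$. There is a kernel with*
$$
\mu\le\mu_0,\qquad \kappa\le\lambda_0^{-C}\varepsilon^{-1}\mu_0^{-2},\qquad k\le(\mu_0\lambda_0\varepsilon)^{-C},
$$
*for which every second-order point of level at least $\lambda_0$ has $\operatorname{corr}(q)\le\varepsilon+\sqrt{\mu_0}$. This includes every global minimizer.*

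### 2.3 Consequences for the Algorithm

Let $Y\in\mathbb R^{k\times m}$ collect the length-$k$ windows $y_i$ of $y$. The algorithm of [ZKW18] starts from the normalization of $(YY^T)^{-1/2}y_i$ for a random $i$. It descends to a local minimizer $\bar q$ of
$$
\psi(q)=-\tfrac1{4m}\|Y^T(YY^T)^{-1/2}q\|_4^4
$$
and returns the direction of $(YY^T)^{1/2}\bar q$.

**Corollary 2.4.** *Fix $\alpha>0$ with $\alpha\ne2$. There is $\delta>0$ such that the following hold for all small $\mu_0$.*

1. *If $\alpha<2$, then for every kernel with $\mu\le\mu_0$ and $\kappa\le\mu_0^{-\alpha}$, the output has correlation at least $1-\mu_0^\delta$ with some shift truncation.*
2. *If $\alpha>2$, then for some kernel with these bounds and $k\le\mu_0^{-C}$, the output has correlation at most $\mu_0^\delta$ with every shift truncation.*

*Both statements assume that $\theta k\le\mu_0^{-\delta}$ and that $m$ is sufficiently large, depending on the kernel and $\theta$. They hold with probability at least $1-C/(\theta k)$, for every descent method.*

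The range in part 2 includes $\theta=64k^{-1}\log k$, the sparsest rate allowed by the recovery guarantee of [ZKW18].

## 3 Asymptotic Function Landscape

### 3.1 Stationary Points

At a second-order point,
$$
P\zeta^{\circ3}=\lambda\zeta,\qquad 3\sum_i\zeta_i^2f_i^2\le\lambda\quad\text{for all unit }f\in V\cap\zeta^\perp. \tag{3.1}
$$
Call an index $i$ a *peak* if $\rho_i\zeta_i^2\ge\lambda/2$. Once an index $l$ is fixed, a prime denotes a vector with its $l$-th entry set to zero.

**Lemma 3.1.** *A second-order point of level $\lambda\ge10\mu$ has exactly one peak $l$, and*
$$
\tfrac12\sqrt\lambda\le\rho_l\le2\sqrt\lambda,\qquad \|\zeta'\|_\infty\le\tfrac52\mu\lambda^{-1/4},\qquad \sin\angle(\zeta,Pe_l)\le7\mu^2\lambda^{-3/2}.
$$

**Proof.** By (3.1), every $i$ satisfies
$$
|\zeta_i|\,|\lambda-\rho_i\zeta_i^2|\le\mu\|\zeta\|_3^3. \tag{3.2}
$$
Let $l$ maximize $|\zeta_l|$. Then $\|\zeta\|_3^3\le|\zeta_l|$, so $|\lambda-\rho_l\zeta_l^2|\le\mu$ and $l$ is a peak.

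Since $\zeta_i^2\le\rho_i$, every peak has $\rho_i^2\ge\lambda/2$. If $i\neq j$ were both peaks, the unit vectors $Pe_i/\sqrt{\rho_i}$ and $Pe_j/\sqrt{\rho_j}$ would have inner product at most $\mu\sqrt{2/\lambda}<0.15$ in magnitude. A unit vector $f\perp\zeta$ in their span would satisfy
$$
3(\zeta_i^2f_i^2+\zeta_j^2f_j^2)\ge\tfrac32\lambda\big(f_i^2/\rho_i+f_j^2/\rho_j\big)\ge\tfrac32\cdot0.85\,\lambda,
$$
contradicting (3.1).

For the other indices, (3.2) gives $\frac\lambda2\|\zeta'\|_\infty\le\mu(\lambda^{3/4}+\|\zeta'\|_\infty)$, which proves the second claim. Hence $\zeta_l^4\ge\lambda-\|\zeta'\|_\infty^2\ge0.9\lambda$. The first claim follows from $\zeta_l^2\le\rho_l\le(\lambda+\mu)/\zeta_l^2$. The third follows from
$$
\lambda\zeta=\zeta_l^3Pe_l+P(\zeta')^{\circ3},\qquad \|(\zeta')^{\circ3}\|_2\le\|\zeta'\|_\infty^2\le7\mu^2\lambda^{-1/2}. \tag{3.3}
$$
∎

**Proof of Theorem 2.1.** Multiply (3.3) by $A_0$, using $A_0P=A_0$. The vector $\lambda\bar a$ has norm at least $\lambda\sigma_{\min}$ and lies within $7\sigma_{\max}\mu^2\lambda^{-1/2}$ of the line through $t_l$. ∎

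### 3.2 Local Minima

**Lemma 3.2.** *If $\rho_l>0$ and $\rho_l^2\ge10\mu$, there is a local minimizer with peak $l$ and level at least $\rho_l^2$.*

**Proof.** Write $\rho=\rho_l$, $p=Pe_l/\sqrt\rho$ and $b=\|p'\|_\infty\le\rho^{3/2}/10$. Consider the cap of vectors $\zeta=\sqrt{1-s^2}\,p+sf$, where $0\le s\le\rho/2$ and $f\in V\cap p^\perp$ is a unit vector. Then $f_l=0$, and
$$
\|\zeta'\|_4^4-\|p'\|_4^4\le4b^2s+6b^2s^2+4bs^3+s^4\le0.15\rho^4 .
$$
On the boundary, $\zeta_l^4\le\rho^2-\rho^4/4$. So the maximum of $\|\zeta\|_4^4$ on the cap is interior, with value in $[\rho^2,1.2\rho^2]$. There $\rho\zeta_l^2\ge\frac34\rho^2$, so $l$ is the peak. ∎

### 3.3 A Spurious Minimum at Level $\mu$

**Proposition 3.3.** *For $\varepsilon\in(0,1)$ and sufficiently small $\mu_0$, some kernel with $\mu\le\mu_0$, $\kappa\le2$ and $k\le\mu_0^{-3}$ has a local minimizer of level at least $c\varepsilon^2\mu_0$ with $\operatorname{corr}(q)\le\varepsilon$.*

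**Proof.** Put $p=\lceil400/\varepsilon^2\rceil$, $d=\mu_0/p$, $k=\lceil d^{-2}\rceil$, $r=e^{-d}$ and $r_1=e^{-pd/10}$. Let $a$ consist of the first $k$ coefficients of the Blaschke product
$$
u(z)=\frac{r-z}{1-rz}\,u^{\mathrm c}(z),\qquad u^{\mathrm c}(z)=\frac{r_1+z^p}{1+r_1z^p}.
$$
We let $d\to0$ with $p$ fixed, and call errors $O(e^{-c/d})$ negligible. The discarded tail is negligible in $\ell^1$, so $\kappa\to1$.

The shifts $S^ju$, $j\ge0$, are orthonormal. Their orthogonal complement $\mathcal K$ in $\ell^2[0,\infty)$ is spanned by the geometric sequences given by the zeros of $u$. It therefore consists of the sequences
$$
f_t=\sqrt{2d}\,b\,e^{-dt}+\sqrt{d/5}\,e^{-dt/10}v_t,\qquad v_{t+p}=-v_t .
$$
Let $\langle\cdot\rangle$ denote the mean over a period. Odd powers of $v$ have mean zero, so, uniformly on bounded sets,
$$
\|f\|_2^2\to b^2+\langle v^2\rangle,\qquad d^{-1}\|f\|_4^4\to b^4+\tfrac{12}{11}b^2\langle v^2\rangle+\tfrac1{10}\langle v^4\rangle. \tag{3.4}
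$$
Let $\Pi$ project onto $\mathcal K$. Up to negligible error, $P=W-\Pi+S^k\Pi S^{-k}$. Since $v_t^2\le p\langle v^2\rangle$, we get $\mu\le(2+p/5+o(1))d\le\mu_0$. Also, an isometry negligibly close to the identity maps $V$ onto $V_1\oplus S^k\mathcal K$, with $V_1$ supported in $[0,k)$.

On the unit sphere, the limit in (3.4) has a strict local maximum at $(b,v)=(1,0)$, because $12/11<2$. Fix a small cap in $\mathcal K$ around $f^*_t=\sqrt{1-r^2}\,r^t$. The maximum $\lambda_*$ of $\|f\|_4^4$ on this cap is $(1+o(1))d$, and it exceeds the boundary values by a fixed multiple of $d$.

Consider unit vectors $\zeta_1+\sqrt{1-s}\,S^kf$ with $f$ in the cap, $\zeta_1\in V_1$ and $\|\zeta_1\|_2^2=s\le d/2$. Their level is at most $s^2+(1-s)^2\|f\|_4^4$. On the boundary of this region it is at most $\lambda_*-d^2/2$. This margin survives negligible errors. So there is a local minimizer of level at least $d/2$ whose $\zeta$ is within $\varepsilon/4$ of $S^kf^*$.

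Now read vectors of length $k$ backwards. Up to negligible error, $A_0S^kf^*$ has generating function
$$
\sqrt{1-r^2}\,\frac{u(z)-u(r)}{z-r}=-\sqrt{1-r^2}\,\frac{u^{\mathrm c}(z)}{1-rz}.
$$
This is $-f^*+o(1)$ in $\ell^2$, because $u^{\mathrm c}\to1$ near $z=1$.

Truncations containing $u_0$ are within $o(1)$ of a spike, so their correlation with $f^*$ is $o(1)$. The others are suffixes $(u_j,\dots,u_{k-1},0,\dots)$ with $j\ge1$. A suffix of length at most $d^{-1/2}$ meets only $o(1)$ of the energy of $f^*$. For longer suffixes we use partial fractions, which give, for $t\ge1$,
$$
u_t=Br^t+e^{-dt/10}v_t,\qquad |B|\sim2d,\qquad v_{t+p}=-v_t,\qquad \langle v^2\rangle\sim pd^2/25 .
$$
On such a suffix the second component is asymptotically orthogonal to $r^t$. It decays more slowly than the first, so its norm is at least $(1-o(1))\sqrt p/10$ times larger. The correlation with $f^*$ is therefore at most $10/\sqrt p+o(1)\le\varepsilon/2+o(1)$. ∎

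## 4 Kernels with a Hidden Resonance

The remaining examples have a weak broadband part followed by a strong, narrow resonance. The objective prefers truncations that contain only the weak part. We arrange that the small coordinates of $\zeta$, once cubed as in (3.3), excite the resonance, which then dominates the output.

### 4.1 From a Template to a Kernel

A *template* is a vector $w=(w_0,\dots,w_{J-1})\in[0,1]^J$ with $J\ge2$. For $s\ge0$, let $B_K(s)$ be the $(K+J-1)\times K$ matrix of convolution by $w+se_{J-1}$, and let $\pi^K(s)$ project onto its range. Indices start at $0$, and entries out of range are zero. The template is *$\nu$-admissible*, for $\nu\le1$, if for all $s\ge0$, all $i,j$, and $K\in\{J-1,J\}$,
$$
\sigma_{\min}(B_{J+1}(s))\ge c/J,\qquad |\pi^K_{ij}(s)-\delta_{ij}\pi^K_{jj}(0)|\le\nu,\qquad w_0,\dots,w_{J-2}\le\nu. \tag{4.1}
$$

Given a multiple $n$ of $4$, put $k=(J-\frac12)n$ and divide $\mathbb Z$ into *cells*. The cell $[jn,jn+n/2)$ has type $(j,J)$, and the cell $[jn+n/2,(j+1)n)$ has type $(j,J-1)$. A point in a cell of type $(j,K)$ is congruent modulo $n$ to exactly $K$ points of $[0,k)$.

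Here and in Appendix B, $\lesssim$ hides a factor $J^C$.

**Proposition 4.1.** *Let $w$ be $\nu$-admissible, $D\in\{J-1,J\}$, $G\ge1$ and $L\ge\max\{J^C,1/\nu\}$. There is a kernel of length $k=(J-\frac12)n\le(GL)^C$ with*
$$
\kappa\lesssim G,\qquad \mu\lesssim\nu L^{-1/2}.
$$
*For each $l$ there is a probability distribution on the cells meeting $[l-n/10,l]$ with the following properties, where $\bar\pi_d$ is the mean of $\pi^K_{j+d,j}(0)$ over their types.*

*(a) $|\rho_l-\bar\pi_0|\lesssim\nu L^{-1/2}$.*

*(b) Suppose that $l\le(J-1.1)n$, $\rho_l\le\nu^2$ and $|\bar\pi_D|\ge c\nu/J$. Then every second-order point with peak $l$ and level at least $10\mu$ satisfies*
$$
\operatorname{corr}(q)\lesssim L^{-1/4}+(1+\nu^4L)/G .
$$

The proof is in Appendix B. Each theorem follows from a choice of template.

### 4.2 Proof of Theorem 2.2

Define $\delta\le1$ by $\delta^6=c_1\varepsilon\kappa_0\mu_0^2$, with $c_1$ a small constant. If $\delta^4<160\mu_0$, then $\kappa_0\mu_0^2\le C\varepsilon^{-1}\mu_0^{3/2}$ and Proposition 3.3 suffices.

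Otherwise $\kappa_0\ge\mu_0^{-1/2}$. Take $J=2$, $D=1$ and $w=(\delta,1)$. The vector $w+se_1$ equals $(1+s)(\delta',1)$ with $\delta'\in[0,\delta]$. Compactness gives the first bound in (4.1). The projections are Lipschitz in $\delta'\in[0,1]$ and diagonal at $\delta'=0$. So $w$ is admissible with $\nu=\min\{1,C\delta\}$.

Apply Proposition 4.1 with $L=C\delta^2/\mu_0^2\ge\mu_0^{-3/2}$ and $G=c\kappa_0$. For suitable constants, $\kappa\le\kappa_0$, and both $\mu$ and the error in (a) are at most $\mu_0$. For $l=3n/4$, only the cell of type $(0,1)$ contributes, so
$$
\bar\pi_0=\frac{\delta^2}{1+\delta^2},\qquad \bar\pi_1=\frac{\delta}{1+\delta^2},\qquad \frac{\delta^2}4\le\rho_l\le\nu^2 .
$$
Lemma 3.2 gives a local minimizer with peak $l$ and $\lambda^{3/2}\ge\delta^6/64\ge c_\varepsilon(\mu_0^{3/2}+\kappa_0\mu_0^2)$. By (b), its correlation is at most $C(\mu_0^{3/8}+c_1\varepsilon)\le\varepsilon$. ∎

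### 4.3 Proof of Theorem 2.3

Take $J=\lceil100/\lambda_0\rceil$, $D=J$, $\nu=1$ and $w_j=r^j$, where $r^J=\gamma=J^{-1/4}$.

We first check admissibility. The top $J+1$ rows of $B_{J+1}(s)$ represent multiplication by $w(z)+sz^{J-1}$ modulo $z^{J+1}$. The inverse is $w^{-1}-sz^{J-1}w^{-2}$, where $w^{-1}=1-rz+\gamma z^J$. Thus $\sigma_{\min}\ge1/(3+9s)$. The triangle inequality also gives $\sigma_{\min}\ge s-J$. Together these prove (4.1).

Next we compute $\pi^K(0)$. Its range is spanned by $v=S^{K-1}w$ and the disjointly supported vectors $e_j-\gamma e_{j+J}$, $0\le j\le K-2$. Orthogonalizing $v$ against these gives $\tilde v$, with
$$
\tilde v_j=\frac{\gamma v_{j+J}}{1+\gamma^2},\qquad \tilde v_{j+J}=\frac{v_{j+J}}{1+\gamma^2}\qquad(0\le j\le K-2)
$$
and the other entries unchanged. Moreover $(1+\gamma^2)\|\tilde v\|_2^2\ge\|w\|_2^2\ge\sqrt J$. There are therefore two kinds of cells:

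- If $0\le j\le K-2$, then $\pi^K_{j+J,j}(0)\le-\gamma/4$. These cells make up $[0,k-n)$.
- Otherwise $\pi^K_{j+J,j}(0)=0$ and $\pi^K_{jj}(0)\le3/\sqrt J$.

Apply Proposition 4.1 with $L=J^{C_1}\mu_0^{-2}$ and $G=J^{C_1}L/\varepsilon$, where $C_1$ is large. The bounds on $\mu$, $\kappa$ and $k$ follow. We also have $10\mu\le\lambda_0$, and the error in (a) is at most $1/\sqrt J$.

By Lemma 3.1, a second-order point of level at least $\lambda_0$ has a peak $l$ with $\rho_l\ge5/\sqrt J$. By (a), cells of the first kind have probability at least $1/\sqrt J$. Hence $l\le(J-1.4)n$ and $|\bar\pi_J|\ge\gamma/(4\sqrt J)$. Part (b) gives $\operatorname{corr}(q)\le\sqrt{\mu_0}+\varepsilon$. ∎

## 5 Large Sample Limit

**Proof of Corollary 2.4.** Fix the kernel and $\theta$, and let $m\to\infty$. The windows are finitely dependent, so their empirical moments converge in probability. Thus $YY^T/(\theta m)\to A_0A_0^T$. For a window $\mathsf x\in\mathbb R^{2k-1}$ of $x$ and a unit vector $\zeta$,
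$$
\mathbb E\langle \mathsf x,\zeta\rangle^4=3\theta(1-\theta)\|\zeta\|_4^4+3\theta^2 .
$$
So a positive affine rescaling of $\psi$ converges to $\varphi$ in $C^2$.

The initial $\zeta$ is within $o(1)$ of $P\mathsf x/\|P\mathsf x\|_2$. By Chebyshev's inequality, with probability $1-C/(\theta k)$ we have $\|P\mathsf x\|_2^2\ge\theta k/2$ and $\|\mathsf x\|_{4/3}^{4/3}\le3\theta k$. Hölder's inequality then bounds the level of this vector below by
$$
\|P\mathsf x\|_2^4\big/\|\mathsf x\|_{4/3}^4\ge(108\,\theta k)^{-1}\ge\lambda_0:=\mu_0^\delta/108 .
$$
By compactness, any local minimizer of $\psi$ reached by descent is within $o(1)$ of a second-order point of $\varphi$ of level at least $\lambda_0$.

For $\alpha<2$, Theorem 2.1 bounds the sine of the error by $C\mu_0^{2-\alpha-3\delta/2}$. For $\alpha>2$, Theorem 2.3 with $\varepsilon=\mu_0^\delta/4$ gives a kernel with $\kappa\le\mu_0^{-2-C\delta}$. A small enough $\delta$ proves both statements. ∎

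## 6 Discussions

**Scope.** The lower bounds concern this algorithm, in the worst case over kernels. They do not show that uniformly random kernels fail, or that our kernels are hard for other methods. Corollary 2.4 gives no explicit bound on $m$.

**Kernel length.** In Theorem 2.2 and Corollary 2.4 the length is polynomial in $1/\mu_0$, with an exponent that we have not optimized. We leave open whether the same thresholds are attained with $k\approx\mu_0^{-2}$.

## Appendix A Basics

We use two standard facts [Zyg59].

- *Van der Corput's bounds.* If $F$ is a real quadratic with $|F''|=\Lambda$, then $|\int_Ie^{iF}|\le C\Lambda^{-1/2}$ on any interval $I$. A sum of $e^{iF}$ over $N$ consecutive integers is $O(N\Lambda^{1/2}+\Lambda^{-1/2})$.
- *Fejér approximation.* The Fejér mean of degree $R$ of a $\Lambda$-Lipschitz symbol approximates it uniformly within $C\Lambda\log R/R$.

The first lemma gives an all-pass sequence with small entries whose cube concentrates at low frequencies. Let $\Phi_0$ be odd, equal to $L\omega^2$ on $(0,\pi/2)$ and to $L\omega^2/2$ on $(\pi/2,\pi)$. Modify it piecewise linearly on a set of measure $CL^{-1/2}$ to obtain an odd, $2\pi$-periodic, $CL^{3/2}$-Lipschitz function $\Phi$ that vanishes for $|\omega|\le L^{-1/2}$.

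**Lemma A.1 (Skewed chirp).** *Let $L\ge C$. For real $b$ with $|b|\ge1/J$, the sequence with symbol $e^{-ib\Phi}$ has entries $O(\sqrt{J/L})$. The sequence $g$ with symbol $e^{-i\Phi}$ satisfies*
$$
\int_{|\omega|\le1/L}\big|\widehat{g^{\circ3}}(\omega)\big|^2d\omega\ge cL^{-2}.
$$

**Proof.** The first claim is van der Corput's bound. For the second, put $\vartheta_t=t^2/(4L)$ and
$$
\tilde g_t=(\pi L)^{-1/2}\Big[\mathbf 1_{(0,\pi L)}(t)\cos(\vartheta_t-\tfrac\pi4)+\sqrt2\,\mathbf 1_{(\pi L/2,\pi L)}(t)\cos(2\vartheta_t-\tfrac\pi4)\Big].
$$
The Fresnel integral, with integration by parts in its tails, shows that the sequence with symbol $e^{-i\Phi_0}$ differs from $\tilde g_t$ by at most $C\min\{L^{-1/2},\operatorname{dist}(t,\{0,\pi L/2,\pi L\})^{-1}\}$. Hence $\|g-\tilde g\|_2\le CL^{-1/4}$. Both sequences have entries $O(L^{-1/2})$, so $\|g^{\circ3}-\tilde g^{\circ3}\|_2\le CL^{-5/4}$.

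The cube of the bracket is a trigonometric polynomial in $\vartheta_t$. Its constant term is $0$ on $(0,\pi L/2)$ and $3/4$ on $(\pi L/2,\pi L)$. Every other harmonic sums to $O(\sqrt L)$. Thus $\sum_t\tilde g_t^3\ge cL^{-1/2}$. Since $\sum_t|t||\tilde g_t|^3\le CL^{1/2}$, the symbol of $\tilde g^{\circ3}$ has modulus at least $cL^{-1/2}$ for $|\omega|\le c/L$. ∎

The second lemma will smooth the transitions between cells.

**Lemma A.2 (Diffuse all-pass sequence).** *For $\tau\in(0,1/2)$ there is a unit vector $u$, supported in $[0,N)$ with $N\le\tau^{-C}$, such that*
$$
\big\||\hat u|-1\big\|_\infty\le\tau,\qquad \|u\|_\infty\le\tau,\qquad \Big|\sum_{t\in I}u_tu_{t+d}\Big|\le\tau
$$
*for every interval $I$ and integer $d\ne0$.*

**Proof.** Let $Q$ be large, and let $T$ be $\cos(Q\omega^2)$ minus its mean on $[-\pi,\pi]$. Let $\Theta$ be its odd periodic primitive. Begin with $\hat u=e^{-iQ^4\Theta}$. Since $T$ is $CQ$-Lipschitz, the sequence $e^{i\xi t}u_t$ has symbol
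$$
\hat u(\omega-\xi)=\hat u(\omega)\big(e^{i\xi Q^4T(\omega)}+O(Q^5\xi^2)\big).
$$
Let $f$ be the indicator of a bounded interval $I$, mollified at scale $Q^3$. Then $\int\xi^2|\hat f(\xi)|\,d\xi\le CQ^{-6}$. Fourier inversion and Parseval's identity give, uniformly in $I$ and $d$,
$$
\sum_tf(t)u_tu_{t+d}=\frac1{2\pi}\int_{-\pi}^\pi f(Q^4T(\omega))e^{-id\omega}d\omega+O(1/Q).
$$
We have $f(Q^4T(\omega))=F(Q\omega^2)$ for a $2\pi$-periodic $F$ of variation at most $4$. Its Fourier coefficients satisfy $|F_j|\le C/|j|$ for $j\neq0$. Van der Corput's bound, applied termwise, shows that the right side is $F_0\delta_{d0}+O(Q^{-1/2})$.

If $|I|\le CQ^3$, then $F_0=O(Q^{-1/2})$. Taking $d=0$ shows that $u$ has energy $O(Q^{-1/2})$ on such intervals. So $\|u\|_\infty=O(Q^{-1/4})$, and replacing $f$ by $\mathbf 1_I$ costs $O(Q^{-1/4})$. Finally, take $Q=C\tau^{-4}$, pass to a Fejér mean of degree $Q^6$, shift and normalize. ∎

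## Appendix B Proof of Proposition 4.1

**Construction.** Put $\chi=e^{-i\Phi/D}$ and $s(\omega)=G(1-\sqrt L|\omega|)_+$. Note that $\chi=1$ on the support of $s$. Write $[F]$ for the sequence whose symbol is the degree-$R$ Fejér mean of $F$. It is supported in $[-R,R]$, and it is real for all symbols used below. Define
$$
\beta=[s],\qquad \alpha_j=w_j[\chi^j]+\delta_{j,J-1}\beta,\qquad b=\sum_{j=0}^{J-1}S^{jn}\alpha_j,
$$
$$
U=\sum_iu_ie_{iM},\qquad a=U*b .
$$
The parameters are chosen in the following order.

1. Take $\tau=(GL)^{-C}$ with $C$ large, and take $u$ and $N$ from Lemma A.2.
2. By (4.1), the symbols that we approximate have size and Lipschitz constant at most $(GL)^C$. Take $R$ so that the Fejér errors, even when multiplied by $(GL)^CN$, are at most $\tau$.
3. Take $M=10R$, and $n\ge10NM$ with $\|b\|_1R/n\le\tau$.

All of these sizes can be kept below $(GL)^C$. The kernel $a$ is supported on $k=(J-\frac12)n$ consecutive integers. The sequence $\beta$ is even and nonnegative, with $\|\beta\|_1\le G$ and $\|\beta\|_2\asymp GL^{-1/4}$.

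**Step 1: Conditioning.** Write a sequence as $\sum_jS^{jn}h_j$, and call the $h_j$ its channels. Suppose they are supported in a common interval of length less than $n-2R$. Then $C_b$ keeps the channels disjoint. On $K$ consecutive channels it acts at frequency $\omega$, up to Fejér error, by
$$
\mathcal B_K(\omega)=\operatorname{diag}(\chi^i)\,B_K(s(\omega))\,\operatorname{diag}(\chi^{-j}).
$$

Take $n$-periodic, $C/n$-Lipschitz functions with $\eta_1^2+\eta_2^2=1$, each vanishing on $n/10$ consecutive residues. For $h$ supported in $[0,k)$, each $\eta_\iota h$ has at most $J+1$ consecutive channels of the above kind. So (4.1) gives $\|b*(\eta_\iota h)\|_2\ge(c/J)\|\eta_\iota h\|_2$. By periodicity, the commutator of $\eta_\iota$ and $C_b$ has norm at most $C\|b\|_1R/n\le C\tau$. Hence $\|b*h\|_2\ge(c/J)\|h\|_2$. Since $\|\hat b\|_\infty\le J+G$ and $|\hat U|=1+O(\tau)$, we get $\kappa\lesssim G$.

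**Step 2: The projection for $b$.** Let $P_b$ be the projection associated with $b$. For a type $(j,K)$, put
$$
p^{j,K}=\sum_dS^{dn}\big[\chi^d\pi^K_{j+d,j}(s(\cdot))\big].
$$
Call a position *interior* if it is more than $3R$ from the ends of its cell. We claim that an interior $t$ of type $(j,K)$ satisfies
$$
\|P_be_t-S^tp^{j,K}\|_2\le\tau/N. \tag{B.1}
$$
Center channel $i$ at $t+(i-j)n$. Within distance $3R$ of these centers, $W$ keeps exactly the channels $0,\dots,K-1$. Let the channels of $h$ be the Fejér approximations of the entries of $\mathcal B_K^+e_j$, where $+$ denotes the pseudoinverse. If $j$ is out of range, take $h=0$.

Then $h$ is supported in $[0,k)$. Up to Fejér errors, $b*h=S^tp^{j,K}$, and the normal equations give $WC_b^*(e_t-b*h)=0$. By Step 1, $\|P_bf\|_2\le CJ\|WC_b^*f\|_2$ for every $f$. This proves (B.1).

**Step 3: The projection for $a$.** As $|\hat U|=1+O(\tau)$, we have $\|P-C_UP_bC_U^*\|\le C\tau$. Also $C_U^*e_l=\sum_iu_ie_{l-iM}$. The positions $l-iM$ lie in at most two cells, and at most one of them is not interior. By (B.1) and $\|u\|_\infty\le\tau$, up to an $\ell^2$ error $C\tau$,
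$$
Pe_l=\sum_{e\in\mathbb Z}S^{l+eM}\sum_iu_iu_{i+e}\,p^{\operatorname{type}(l-iM)} .
$$
Different values of $e$ give disjoint supports. For $e\ne0$, the entries are $O(\tau)$ by Lemma A.2. Give each cell the sum of $u_i^2$ over the positions $l-iM$ in it, and let $\sum_dS^{dn}p_d$ be the resulting mean of $p^{j,K}$. Then
$$
\Big\|Pe_l-\sum_{|d|\le2J}S^{l+dn}p_d\Big\|_\infty\le C\tau. \tag{B.2}
$$
By (4.1), the symbol of $p_d$ differs from $\bar\pi_d\chi^d$ by $O(\nu)$ for $|\omega|\le L^{-1/2}$, and by $O(\tau)$ elsewhere. The corresponding sequences differ by $O(\nu L^{-1/2})$ in $\ell^\infty$ and by $O(\nu L^{-1/4})$ in $\ell^2$. Since $|\bar\pi_d|\le\nu$ for $d\ne0$, Lemma A.1 and (B.2) prove the bound on $\mu$ and part (a).

**Step 4: The output.** Assume the hypotheses of (b). Rescale $\zeta$ to $\xi=\pm\sqrt{\rho_l}\,\zeta$ with $\xi_l>0$. Lemma 3.1 gives
$$
\xi_l\le\rho_l\le\nu^2,\qquad \|\xi'\|_\infty\le4\mu,\qquad \|\xi-Pe_l\|_2\le\sqrt{\rho_l\mu}\lesssim\nu L^{-1/4}.
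$$
Let $v_d=p_d^{\circ3}$, with the entry at $0$ deleted when $d=0$, and let $v=\sum_dS^{l+dn}v_d$. Step 3 gives
$$
\|v_d\|_\infty\lesssim\nu^3L^{-3/2},\qquad \|v_d\|_2\lesssim\nu^3L^{-1},\qquad \|(\xi')^{\circ3}-v\|_2\lesssim\nu^3L^{-5/4}.
$$
For the last bound, replacing $\xi'$ by $(Pe_l)'$ costs $C\mu^2\|\xi-Pe_l\|_2$, and then applying (B.2) costs $C\tau$.

By (3.1), the output is parallel to $A_0\xi^{\circ3}=\xi_l^3t_l+A_0(\xi')^{\circ3}$. Since $l\le(J-1.1)n$, the column $t_l$ involves only $\alpha_0,\dots,\alpha_{J-2}$, so $\|t_l\|_2\lesssim\nu$. The contribution of $\beta$ to $A_0v$ is
$$
f=W\sum_{i,d}u_i\,S^{\,l-iM+(d-J+1)n}f_d,\qquad f_d=\beta*v_d .
$$
The rest of $A_0v$ has norm $\lesssim\nu^3/L$. With $H=G\nu^3/L$, we conclude that
$$
\|A_0\xi^{\circ3}-f\|_2\lesssim H\big(L^{-1/4}+(1+\nu^4L)/G\big). \tag{B.3}
$$

The summands of $f$ have half-width at most $2R$ and centers at least $M$ apart. Each $f_d$ has norm $\lesssim H$. Step 3 gives $\|v_D-\bar\pi_D^3g^{\circ3}\|_2\lesssim\nu^3L^{-5/4}$. So Lemma A.1 and $L\ge J^C$ imply $\|f_D\|_2\gtrsim H$.

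Suppose $l-iM$ is interior and its type has $\pi^K_{j+D,j}(0)\ne0$. Then $0\le j+D-J+1\le K-1$, so the summand $(i,D)$ lies inside the window. These $i$ carry weight at least $|\bar\pi_D|/\nu-\tau^2\gtrsim1$. Therefore
$$
\|f\|_2\gtrsim H. \tag{B.4}
$$

**Step 5: Comparison with all truncations.** Any column $t_{l'}$ is the restriction to $[0,k)$ of a sum of *atoms*, each a shifted reversal of some $u_{i'}\alpha_j$. The atoms have half-width at most $R$ and centers at least $M=10R$ apart. So each atom meets at most one summand of $f$, and conversely.

At most two atoms are cut by the window. Each summand of $f$ has norm $\lesssim\tau H$, so these atoms contribute $\lesssim\tau H\|t_{l'}\|_2$ to $|\langle f,t_{l'}\rangle|$.

For the uncut atoms, we use
$$
\|[\chi^j]*f_d\|_\infty\le\|\beta\|_2\|v_d\|_2\lesssim L^{-1/4}H,
$$
$$
\|\beta*f_d\|_\infty\le G^2\|v_d\|_\infty\lesssim L^{-1/4}H\|\beta\|_2 .
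$$
Since $w_{J-1}\ge0$ and $\chi=1$ on the support of $s$, we have $\|\alpha_j\|_2\ge c(w_j+\delta_{j,J-1}\|\beta\|_2)$. Hence an uncut atom that meets the summand $(i,d)$ contributes $\lesssim L^{-1/4}H|u_i|$ times its own norm. The Cauchy–Schwarz inequality now gives
$$
|\langle f,t_{l'}\rangle|\lesssim L^{-1/4}H\|t_{l'}\|_2\qquad\text{for every }l' .
$$
Together with (B.3) and (B.4), this proves (b). ∎
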